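# Grid-Uniform Copulas and Entropic Repulsion: How Fine Can the Grid of an ICAR Prior Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-uniform copulas have been proposed together with a fine grid and an intrinsic conditional autoregressive (ICAR) prior, which is expected to supply the regularization. We ask whether the grid can be too fine for every value of the precision parameter, and show that it can. The requirement that the density be nonnegative acts as a floor at a positive height, which we compute exactly. When there are polynomially more cells than observations, the posterior concentrates on the minimizers of a penalized Kullback–Leibler divergence above this floor. With $m$ intervals per axis and $n$ observations, a consistent choice of the precision exists if and only if $n\gg(\log m)^2$ in dimension two, and $n\gg m^{d-2}\log m$ in dimension $d\ge3$. Below this threshold, no hyperprior or data-driven choice restores consistency.

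## 1 Introduction

A copula is a probability measure on $[0,1]^d$ with uniform marginals, and it carries the dependence structure of a continuous random vector. A convenient way to put a prior on copulas is to cut the cube into cells and make the density constant on each cell. Guillotte and Perron (2012) did so in two dimensions with reference priors. Kuschinski and Jara (2021) developed such *grid-uniform* copulas in any dimension, with Gaussian priors truncated to the set of copulas. Following the penalized splines of Eilers and Marx (1996), they recommend a fine, equally spaced grid, chosen according to the computing budget, and an ICAR penalty. This advice presumes that a suitable precision makes refinement of the grid harmless.

Dependence of a prior on its discretization is a familiar concern. Lassas and Siltanen (2004) showed that the total variation prior loses its defining features under refinement. For the untruncated planar ICAR model, Besag and Mondal (2005) identified the continuum limit, and Sørbye and Rue (2014) studied how the precision of intrinsic models should be scaled. Truncation raises a separate difficulty. Zhou et al. (2020) proved that positively correlated normal vectors truncated to the orthant move marginal mass away from zero, and linked this to bias in constrained regression.

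In statistical physics, the ICAR model is the discrete Gaussian free field, and its tendency to rise above a wall is called entropic repulsion. The height of the rise was found by Bolthausen et al. (1995, 2001), and Feldheim et al. (2026) treat more general stationary fields. Ben Arous and Deuschel (1996) added a constraint of large volume. Bricmont et al. (1986) and Sakagawa (2007, 2009) studied the field between two walls. A copula density, however, cannot rise: its average over every slice equals one.

In this paper, we determine what the repulsion does to the posterior under this constraint. A small precision forces the copula to contain a fixed proportion of the independence copula. A large precision pulls it toward the centering copula. We find both effects exactly, and show that they can vanish together only above an explicit sample size. Section 2 defines the prior and proves the Gaussian estimates that we need. Section 3 contains the three main theorems. Section 4 applies them and compares them with earlier results, and Section 5 concludes.

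## 2 ICAR priors on grid-uniform copulas

### 2.1 Definition

Fix $d\ge2$. Divide $[0,1]^d$ into $N=m^d$ equal cells, indexed by $T=\{1,\dots,m\}^d$. Let $V\subset\mathbb R^T$ consist of the arrays that sum to zero on every slice $\{x:x_i=z\}$. Identifying a grid-uniform copula $C$ with its density $c$, these copulas form the polytope
$$\mathcal P=\{c\in 1+V: c\ge0\}.$$
Put $\mathcal E(u)=\sum_{x\sim y}(u_x-u_y)^2=u^\top Lu$, where the sum is over unordered pairs of cells sharing a face. For $B\subset T$, let $\mathcal E_B$ be the sum over pairs inside $B$, and let $\bar u_B$ be the average of $u$ on $B$.

Write $g^m$ for the array of cell averages of a function $g$. For $g$ in the Sobolev space $H^1$,
$$\mathcal E(g^m)\le m^{d-2}\int|\nabla g|^2. \tag{1}$$
Indeed, the difference of two neighboring averages is $m^{d-1}$ times the integral of a partial derivative against a tent function of height one. The tents in each direction sum to at most one, so (1) follows from the Cauchy–Schwarz inequality.

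Fix a centering copula $C_0$ with density $c_0\in H^1$. One example is the independence copula $C_\perp$, which Kuschinski and Jara use for $d>2$.

**Definition 1 (ICAR prior).** For $\beta\ge0$, the prior $\Pi_\beta$ has density proportional to $\exp\{-\beta\,\mathcal E(c-c_0^m)/2\}$ on $\mathcal P$. The posterior $\Pi_\beta(\cdot\mid U)$ given $U_1,\dots,U_n\in[0,1]^d$ is obtained from the likelihood $\prod_i c(U_i)$.

This is the prior of Kuschinski and Jara with the adjacency matrix and $\gamma=1$. They apply the quadratic form to cell masses, so their precision is $\alpha=N^2\beta$.

**Throughout, we assume that $1\le n\le m^{d-\nu}$ for some fixed $\nu\in(0,1)$.** The letter $K$ denotes positive constants that may change from line to line. They do not depend on $m$, $n$, $\beta$ or the data.

Let $p_t(z)$ be the transition probability from $0$ to $z$ of the walk on $\mathbb Z$ that jumps to each neighbor at rate one. It decreases in $|z|$, and $p_t:=p_t(0)=(4\pi t)^{-1/2}(1+O(1/t))$. For $d\ge3$ let $G=\int_0^\infty p_t^d\,dt$. Set
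$$\varphi(a)=\begin{cases}\sqrt{2\pi}\,a,&d=2,\\ a^2/(2G),&d\ge3,\end{cases}\qquad \kappa_m=\begin{cases}(\log m)^2,&d=2,\\ m^{d-2}\log m,&d\ge3.\end{cases}$$

**Definition 2 (Floor and penalty weight).** Let $s=n+m^{d-2}$, and define $\beta_*$ by $\varphi(\sqrt{\beta_*})=\log(N/s)$. The *floor* and the *penalty weight* are
$$\theta_n=\min\Big\{1,\sqrt{\beta_*/\beta}\Big\},\qquad \lambda_n=\beta m^{d-2}/n .$$

Since $m^\nu/2\le N/s\le m^2$, the product $\beta_*m^{d-2}$ is of order $\kappa_m$. Hence
$$\lambda_n\theta_n^2=\beta_*m^{d-2}/n\asymp\kappa_m/n\qquad\text{whenever }\theta_n<1. \tag{2}$$

### 2.2 The untruncated field

Let $h$ and $\eta$ be the Gaussian vectors with density proportional to $e^{-\mathcal E/2}$ on $V$ and on $\{u:\bar u_T=0\}$, respectively. For $\beta>0$, $\Pi_\beta$ is the law of $c_0^m+h/\sqrt\beta$ conditioned to be nonnegative.

Let $e_k(u)\propto\prod_i\cos(\pi k_iu_i)$ be the orthonormal cosine basis of $L^2([0,1]^d)$. For $k\in\{0,\dots,m-1\}^d$, the values of $e_k/\sqrt N$ at the cell midpoints form an orthonormal eigenbasis of $L$, with eigenvalues
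$$\mu_k=\sum_i4\sin^2(\pi k_i/2m)\ge4|k|^2/m^2.$$
The space $V$ is spanned by the eigenvectors for which $k$ has at least two nonzero entries. Thus we may write $\eta=h+\xi$ with $\xi$ independent of $h$. Here $\xi_x=\sum_i\xi_i(x_i)$, and each $\xi_i$ has independent $\mathcal N(0,m^{1-d})$ increments. In particular, $\mathbb E(\max\xi-\min\xi)\le K$.

We use the following known results.

- **(G1)** Let a law have density proportional to $e^{-\beta\mathcal E(u-u_0)/2}$ on a convex subset of a translate of $V$. If $|F(u)-F(u')|^2\le A\,\mathcal E(u-u')$, then $\log\mathbb Ee^{t(F-\mathbb EF)}\le t^2A/(2\beta)$ for all real $t$ (Bobkov and Ledoux, 2000). Hence $\operatorname{Var}F\le A/\beta$, and each tail at distance $r$ from the mean is at most $e^{-\beta r^2/(2A)}$.
- **(G2)** For a centered Gaussian vector, the probability of a symmetric convex set decreases as the covariance increases (Anderson, 1955). Such sets are positively correlated (Royen, 2014).
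- **(G3)** Consider the field with density proportional to $e^{-\mathcal E/2}$ on an $\ell\times\ell$ square, with zero boundary values. Its maximum divided by $\log\ell$ tends to $\sqrt{2/\pi}$ in probability (Bolthausen et al., 2001).

The ICAR field has a free boundary, where its variance is larger. The first lemma controls this effect. Write $\tilde z=\min(z,m+1-z)$.

**Lemma 1.** *Fix $\sigma\in(0,1)$.*

*(a) For $m\ge2$, $\operatorname{Var}\eta_x\le K\log m$ if $d=2$, and $\operatorname{Var}\eta_x\le K$ if $d\ge3$.*

*(b) If $d\ge3$, there is $r$ such that, for large $m$, $\operatorname{Var}\eta_x\le2^jG/(1-\sigma)$, where $j=\#\{i:\tilde x_i\le r\}$.*

*(c) If $d=2$, then $\mathbb P\big(\|\eta\|_\infty>(1+\sigma)\sqrt{2/\pi}\,\log m\big)\to0$.*

**Proof:** The covariance of $\eta$ is $\int_0^\infty(e^{-tL}-N^{-1}\mathbf 1\mathbf 1^\top)\,dt$. By reflection, the diagonal entries of $e^{-tL}$ are $\prod_iq_t(\tilde x_i)$, where
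$$q_t(z)=\sum_{l\in\mathbb Z}\{p_t(2lm)+p_t(2lm+2z-1)\}.$$
By monotonicity, the terms with $l\ne0$ sum to at most $4/m$, and $p_t(2z-1)\le\min(p_t,1/z)$. Therefore
$$q_t(z)\le\min\{p_t+5/z,\;2p_t+4/m\}. \tag{3}$$
In particular, $q_t\le K(1+t)^{-1/2}$ for $t\le m^2$. Since the nonzero eigenvalues are at least $4/m^2$, times $t\ge m^2$ contribute at most $Km^{2-d}$ to each variance. This proves (a).

For (b), choose $t_0$ so that the interval $[t_0,m^2]$ contributes little. On $[0,t_0]$, bound the integrand by $2^j(p_t+5/r)^d$ and take $r$ large.

For (c), put $X=\sqrt{2\pi}\,\eta$. By symmetry it suffices to bound the maximum of $X$ on the region $x_1\le x_2\le(m+1)/2$. Cover this region by its intersections $Q_{r,j}$ with the squares $[r,2r)\times[jr,(j+1)r)$, where $r=1,2,4,\dots$ and $1\le j\le m/r$. Splitting the covariance integral at $t=r^2$ writes $X=X'+X''$ with independent terms. On $Q_{r,j}$, (3) gives
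$$\operatorname{Var}X'_x\le2\pi\int_0^{r^2}(p_t+5/r)^2dt\le\log r+K$$
and
$$\begin{aligned}\operatorname{Var}X''_x&\le2\pi\int_{r^2}^{(jr)^2}\Big(2p_t+\frac4m\Big)\Big(p_t+\frac5{jr}\Big)dt+2\pi\int_{(jr)^2}^{m^2}\Big(2p_t+\frac4m\Big)^2dt+K\\&\le2\log j+4\log\frac m{jr}+K.\end{aligned}$$
For $x,y\in Q_{r,j}$, the $k$th eigenvector differs at $x$ and $y$ by at most $K|k|r/m^2$. Hence
$$\operatorname{Var}(X''_x-X''_y)\le K(r/m)^2\sum_ke^{-4r^2|k|^2/m^2}\le K.$$
Taking maxima over $Q_{r,j}$, we get $\mathbb E\max X''\le K\sqrt{\log m}$. Gaussian concentration of the maximum, and a second moment bound, then give
$$\mathbb Ee^{\max X''}\le e^{K\sqrt{\log m}}\,j\Big(\frac m{jr}\Big)^2,\qquad \mathbb Ee^{\max X'}\le\Big(\sum_{x\in Q_{r,j}}\mathbb Ee^{2X'_x}\Big)^{1/2}\le Kr^2 .$$
The product is at most $m^{2+o(1)}/j$, and its sum over $r$ and $j$ is $m^{2+o(1)}$. Markov's inequality proves (c). $\square$

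For a cube $B\subset T$ of side $\ell\ge2$, part (a) applied to $B$ and the Cauchy–Schwarz inequality give
$$\max_{x\in B}|u_x-\bar u_B|^2\le K\log\ell\;\mathcal E_B(u). \tag{4}$$

### 2.3 Confinement and depth

The next two lemmas show, from opposite sides, that a fluctuation of size $a$ occurs about once in $e^{\varphi(a)}$ cells. The first is a version of the two-wall estimates cited in the introduction, for a free boundary and fixed marginals.

**Lemma 2.** *Fix $\sigma\in(0,1)$. For large $m$ and all $a\ge(\log m)^{1/4}$,*
$$-\log\mathbb P(\|h\|_\infty\le a)\le Ne^{-\varphi((1-\sigma)a)}+Km^{d-2}\log\log m.$$

**Proof:** Let $d\ge3$ and $w=e^{-(1-\sigma)\varphi(a)}$. By (G2), the probability is at least $\prod_x\mathbb P(|\eta_x|\le a)$. Group the cells according to whether $j=0$, $j=1$ or $j\ge2$ in Lemma 1(b). The negative logarithm of the product is then at most
$$K(m^dw+m^{d-1}\sqrt w+m^{d-2})\le K(Nw+m^{d-2}).$$
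Finally, $Kw\le e^{-\varphi((1-\sigma)a)}$ for large $a$.

Let $d=2$ and $\ell=\min\{m,\lfloor e^{\varphi((1-\sigma/2)a)/2}\rfloor\}$, so that $\sqrt{2/\pi}\log\ell\le(1-\sigma/2)a$. Cover $T$ by $\lceil m/\ell\rceil^2$ squares $B$ of side $\ell$, which may overlap. Since $\mathcal E\ge\mathcal E_B$, the covariance of $(h_x-\bar h_B)_{x\in B}$ is at most that of the field $\eta$ for the grid $B$. By (G2) and Lemma 1, for large $m$,
$$\mathbb P\Big(\max_B|h-\bar h_B|\le a-1\Big)\ge\frac12,\qquad \mathbb P(|\bar h_B|\le1)\ge\frac1{K\sqrt{\log m}}.$$
All these events are symmetric and convex, so (G2) gives
$$-\log\mathbb P(\|h\|_\infty\le a)\le K\big(1+Ne^{-\varphi((1-\sigma/2)a)}\big)\log\log m.$$
This suffices because $e^{\varphi(\sigma a/2)}\gg\log\log m$. $\square$

Define the *depth* of $u$ in a cube $B$ by $\Delta_B(u)=\bar u_B-\min_Bu$. It is convex, subadditive, and unchanged when a constant is added to $u$. For a nonnegative array, the depth is a lower bound on the average.

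**Lemma 3.** *Let $F$ be the average of $\Delta_B$ over $J$ disjoint cubes of side $\ell\ge2$. Then*
$$|F(u)-F(u')|^2\le\frac{K\log\ell}{J}\,\mathcal E(u-u').$$
*Moreover, $\mathbb EF(h)\ge(1-o(1))\,\varphi^{-1}(d\log\ell)$ as $\ell\to\infty$, uniformly in $m$ and in the cubes.*

**Proof:** The first claim follows from (4) and the Cauchy–Schwarz inequality.

For the second, subadditivity gives $\mathbb E\Delta_B(h)\ge\mathbb E\Delta_B(\eta)-K$. Modulo constants, $\eta$ is a standard Gaussian vector for the norm $\sqrt{\mathcal E}$. By Jensen's inequality, replacing it by an orthogonal projection cannot increase $\mathbb E\Delta_B$.

For $d=2$, project onto the arrays supported in the interior of $B$. The projection is the zero-boundary field. Its expected depth equals the expectation of its nonnegative maximum, so (G3) applies.

For $d\ge3$, pack $B$ with $\lfloor\ell/(2r+1)\rfloor^d$ cubes of side $2r+1$, and project onto the arrays supported in their interiors. The values at the centers are independent $\mathcal N(0,G_r)$ variables, where the killed Green function $G_r$ increases to $G$. Their expected maximum is $(1-o(1))\sqrt{2G_rd\log\ell}$. Now let $r\to\infty$. $\square$

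## 3 Bayesian inference on fine grids

### 3.1 The floor

Write $\Pi^\perp$ for the prior centered at $C_\perp$, and $|Q|$ for the volume of a box $Q\subset[0,1]^d$.

**Lemma 4.** *Fix a box $Q$ with $|Q|>0$ and $\varepsilon\in(0,1)$, and let $E=\{C:C(Q)<(\theta_n-\varepsilon)|Q|\}$. There is $\delta>0$ such that $\Pi^\perp(E)\le\exp(-sm^\delta)$ for large $m$, uniformly in $n$ and $\beta\ge0$.*

**Proof:** Put $\sigma=\varepsilon/8$. Given $\ell=o(m)$, pack $J\sim|Q|N/\ell^d$ disjoint cubes of $\ell^d$ cells into $Q$, and let $F$ be their average depth. Then $C(Q)\ge(J\ell^d/N)F(c)$ on $\mathcal P$. So, for large $m$,
$$E\subset\{F(c)\le(1-4\sigma)\theta_n\}. \tag{5}$$
We treat three ranges of $\beta$. In the last two, $\theta_n=1$.

*Case 1: $\beta\ge\sqrt{\log m}$.* Let $b=\theta_n\sqrt\beta=\min(\sqrt\beta,\sqrt{\beta_*})$, so that $b\ge(\log m)^{1/4}$. Take
$$\ell=\lceil e^{\varphi((1-2\sigma)b)/d}\rceil,\qquad M=Ne^{-\varphi((1-2\sigma)b)}\ge s(N/s)^{2\sigma}.$$
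Then $\ell\to\infty$, $\ell=o(m)$ and $J\ge M/K$. Lemma 3 gives $\mathbb EF(h)\ge(1-3\sigma)b$. By (5), (G1) and Lemma 2,
$$\begin{aligned}\Pi^\perp(E)&\le\frac{\mathbb P(F(h)\le(1-4\sigma)b)}{\mathbb P(\|h\|_\infty\le b)}\\&\le\exp\Big\{-\frac M{K\log m}+Ne^{-\varphi((1-\sigma)b)}+Ks\log\log m\Big\}.\end{aligned}$$
The second term is at most $Me^{-b/K}$, so both positive terms are $o(M/\log m)$. Since $N/s\ge m^\nu/2$, the claim follows.

*Case 2: $1/\log m\le\beta\le\sqrt{\log m}$.* Take $\ell=4\lceil\exp((\log m)^{2/3})\rceil$. By Lemma 3 and (G1), $F$ is sub-Gaussian under $\Pi^\perp$, with variance parameter $v=K\log\ell/(\beta J)=m^{-d+o(1)}$. We will show that
$$\Pi^\perp F\ge1-o(1). \tag{6}$$
Then (5) gives $\Pi^\perp(E)\le\exp(-m^{d-o(1)})$, which is enough.

Let $W(c)=\sum(c_x-c_{x'})^2$, summed over the $dm^{d-1}$ pairs that become neighbors when opposite faces of $T$ are glued. Let $\Pi^\circ$ have density proportional to $e^{-\beta W/2}$ with respect to $\Pi^\perp$. It is invariant under cyclic shifts of each coordinate. So under $\Pi^\circ$, each $c_x$ is a nonnegative log-concave variable with mean one. Such a variable has second moment at most $2$.

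Fix one of the cubes $B$ and split it into $(\ell/4)^d$ cubes of side four. In the central $2^d$ cells of the $j$th small cube, choose a rectangle exchange $w_j\in V$. This is an array with entries $+1,-1,+1,-1$ around a $2\times2$ square, and zeros elsewhere. Condition on the coset $c+\operatorname{span}(w_j)$, which fixes the total of every small cube. The coefficients of the $w_j$ are then independent, since no edge meets two of their supports. Each coefficient ranges over an interval, at whose endpoints some cell is empty.

Fix $A>1$ and $\tau>0$. If $\bar c_B\le A$, at least half of the small cubes have total at most $2\cdot4^dA$. For each of these, the interval has bounded length, and the conditional log-density varies over it by at most $K\beta$. Each of them therefore contains a value at most $\tau$ with conditional probability at least $e^{-K\sqrt{\log m}}$. Thus
$$\Pi^\circ\Big(\min_Bc>\tau\Big)\le\frac1A+\big(1-e^{-K\sqrt{\log m}}\big)^{(\ell/4)^d/2}=\frac1A+o(1).$$
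Since $A$ and $\tau$ are arbitrary and the second moments are bounded, $\Pi^\circ(\min_Bc)\to0$. Hence $\Pi^\circ F\to1$.

It remains to return to $\Pi^\perp$, which is invariant under reflection of each axis. Under it, each difference in $W$ has mean zero, and has variance at most $K\log m/\beta$ by (4) and (G1). Jensen's inequality gives $d\Pi^\circ/d\Pi^\perp\le e^H$ with $H=Km^{d-1}\log m$. For $t>0$,
$$t(\Pi^\circ F-\Pi^\perp F)\le\log\Pi^\circ e^{t(F-\Pi^\perp F)}\le H+t^2v/2 .$$
So $\Pi^\circ F-\Pi^\perp F\le\sqrt{2Hv}\to0$, proving (6).

*Case 3: $\beta\le1/\log m$.* Let $\Pi^\flat$ be uniform on $\mathcal P$. By symmetry and log-concavity again, $\Pi^\flat c_x^2\le2$, so $\Pi^\flat\mathcal E\le4dN$. Jensen's inequality gives $\Pi^\perp(E)\le e^{2d\beta N}\Pi^\flat(E)$. It therefore suffices to show that
$$\Pi^\flat\{C(Q)<(1-\varepsilon)|Q|\}\le e^{-N/K}. \tag{7}$$
We compare with independent exponential variables, as in Barvinok and Hartigan (2010) and Chatterjee et al. (2010).

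Let $(\chi_x)_{x\in T}$ be independent standard exponentials. Let $Y$ list their total and their sums over the slices $x_i=z$ with $z\ge2$. It has $r=d(m-1)+1$ entries and a log-concave density $f$. Each entry is nonnegative with mean at most $N$, so its entropy is at most $\log(eN)$. Hence
$$\log f(\mathbb EY)\ge\mathbb E\log f(Y)\ge-r\log(eN)=-o(N).$$
Let $R$ be the set of $r$ cells with at most one coordinate different from $1$. The map $\chi\mapsto(\chi_{T\setminus R},Y)$ has determinant $\pm1$, and $\Pi^\flat$ is the law of $\chi$ given $Y=\mathbb EY$. Therefore
$$f(\mathbb EY)\,\Pi^\flat(E)=\int_Ee^{-\sum_Tc_x}\,dc_{T\setminus R}\le\mathbb P\Big(\sum\nolimits'\chi_x\le(1-\varepsilon)|Q|N\Big).$$
The last sum is over the $(1-o(1))|Q|N$ cells inside $Q$ and outside $R$. Chernoff's bound gives (7). $\square$

**Theorem 1.** *For every box $Q$ with $|Q|>0$ and every $\varepsilon\in(0,1)$, there is $\delta>0$ such that, for large $m$,*
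$$\Pi_\beta\big(C(Q)<(\theta_n-\varepsilon)|Q|\;\big|\;U\big)\le\exp(-sm^\delta)$$
*for every $\beta\ge0$, every $n\le m^{d-\nu}$ and every data set $U_1,\dots,U_n$.*

**Proof:** The event $E$ is empty unless $\beta\le\beta_*/\varepsilon^2$. By (1), we may thus assume that $D:=\beta\mathcal E(c_0^m)\le Ks\log^2m$.

The logarithm of $d\Pi_\beta/d\Pi^\perp$ is $\beta c^\top Lc_0^m$ plus a constant. By (G1) and Jensen's inequality, this density has second moment at most $e^{2D}$ under $\Pi^\perp$. So $\Pi_\beta(A)\le e^D\,\Pi^\perp(A)^{1/2}$ for every event $A$. The same holds with the two priors interchanged.

The map $c\mapsto(1-1/N)c+1/N$ sends $\mathcal P$ into $A_0=\{c\in\mathcal P:\min c\ge1/N\}$. It does not increase $\mathcal E$, and its Jacobian is at least $1/e$. Hence $\Pi^\perp(A_0)\ge1/e$ and $\Pi_\beta(A_0)\ge e^{-2D-2}$.

The likelihood is at most $N^n$ on $\mathcal P$ and at least $N^{-n}$ on $A_0$. Therefore
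$$\Pi_\beta(E\mid U)\le N^{2n}\frac{\Pi_\beta(E)}{\Pi_\beta(A_0)}\le e^{Ks\log^2m}\,\Pi^\perp(E)^{1/2}, \tag{8}$$
and Lemma 4 completes the proof. $\square$

Theorem 1 holds for all data sets. So it also applies when the marginals are unknown and have an independent prior: one conditions on the marginals.

### 3.2 The limit of the posterior

From now on $m=m_n$, and $U_1,U_2,\dots$ are independent draws from a copula $C^*$ whose density satisfies $\int c^*\log c^*<\infty$. We give the set of all copulas the topology of weak convergence, which is also that of uniform convergence of distribution functions. It is a compact metric space.

For a copula $C$ whose absolutely continuous part has density $c$, let
$$\mathrm{KL}(C)=\int c^*\log\frac{c^*}c,\qquad I(C)=\frac12\int|\nabla(c-c_0)|^2,$$
with $I(C)=\infty$ unless $C$ has a density in $H^1$. The Donsker–Varadhan formula (Dembo and Zeitouni, 1998, Lemma 6.2.13) and Parseval's identity give
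$$\mathrm{KL}(C)=\sup_{f\text{ continuous}}\Big\{\int f\,dC^*-\log\int e^fdC\Big\},\qquad I(C)=\frac{\pi^2}2\sum_k|k|^2\Big(\int e_k\,d(C-C_0)\Big)^2. \tag{9}$$
Both functionals are convex, lower semicontinuous, and finite at $C_\perp$.

For $\theta\in[0,1]$, let $\mathcal F_\theta$ be the set of copulas with $C(Q)\ge\theta|Q|$ for all boxes. These are exactly the mixtures $\theta C_\perp+(1-\theta)C'$ with $C'$ a copula. For $\lambda\in[0,\infty]$, put $p=1/(1+\lambda)$ and, with $0\cdot\infty=0$,
$$\Psi_\lambda=p\,\mathrm{KL}+(1-p)I,\qquad\mathcal M(\theta,\lambda)=\operatorname*{argmin}_{\mathcal F_\theta}\Psi_\lambda .$$
The set $\mathcal M(\theta,\lambda)$ is nonempty and compact. It is a single copula if $\lambda>0$, by strict convexity of $I$.

**Theorem 2.** *With probability one, the following holds simultaneously for all sequences $\beta=\beta_n\ge0$. Along any subsequence on which $(\theta_n,\lambda_n)\to(\theta,\lambda)\in[0,1]\times[0,\infty]$,*
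$$\Pi_\beta(O\mid U)\to1\qquad\text{for every open set }O\supset\mathcal M(\theta,\lambda).$$

**Proof:** The complement of an open neighborhood of $\mathcal F_\theta$ is compact. It is therefore covered by finitely many sets $\{C(Q)<(\theta-\varepsilon)|Q|\}$, and its posterior probability tends to zero by Theorem 1. This settles the case $\theta=1$.

Let $\theta<1$, so that eventually $\beta>\beta_*$. On $\mathcal P$ we have $\mathcal E(c-c_0^m)\le8dN^2$. Rounding $\beta$ up to a multiple of $N^{-2}$ thus changes posterior probabilities by a bounded factor, and we assume this has been done. Let $\gamma$ be the law of $c_0^m+h/\sqrt\beta$, and put
$$S=n+\beta m^{d-2},\qquad Z(A)=\int_{A\cap\mathcal P}\prod_{i=1}^n\frac{c(U_i)}{c^*(U_i)}\,\gamma(dc).$$
The posterior probability of $A$ is $Z(A)/Z(\mathcal P)$, and $n/S\to p$.

*Lower bound.* Almost surely, the empirical measure converges weakly to $C^*$ and $n^{-1}\sum\log c^*(U_i)\to\int c^*\log c^*$. We show that on this event
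$$\liminf S^{-1}\log Z(\mathcal P)\ge-\min_{\mathcal F_\theta}\Psi_\lambda. \tag{10}$$
Let $g\in H^1$ be a continuous copula density with $\min g>t>\theta$. Let $\Gamma$ be the law of $g^m+h/\sqrt\beta$ given $\|h\|_\infty\le t\sqrt\beta$. It is supported on $\mathcal P$ and has mean $g^m$. Its relative entropy with respect to $\gamma$ is
$$\tfrac12\beta\,\mathcal E(g^m-c_0^m)-\log\mathbb P(\|h\|_\infty\le t\sqrt\beta).$$
For small $\sigma>0$, eventually $(1-\sigma)t\sqrt\beta\ge(1+\sigma)\sqrt{\beta_*}$. By Lemma 2, the second term is then at most
$$s(s/N)^\sigma+Km^{d-2}\log\log m=o(S).$$
By (1), the first term is at most $\beta m^{d-2}I(g)$.

Under $\Gamma$ we have $c_x\ge\min g-t>0$, and $\max_x\operatorname{Var}c_x\to0$ by (G1) and Lemma 1(a). So $\int\log c(u)\,\Gamma(dc)\to\log g(u)$ uniformly in $u$. Jensen's inequality with respect to $\Gamma$ now gives $\liminf S^{-1}\log Z(\mathcal P)\ge-\Psi_\lambda(g)$.

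Take $C\in\mathcal M(\theta,\lambda)$, and smooth it by the heat semigroup with reflecting boundary. The resulting copula densities $c_\tau$ are smooth and at least $\theta$. As $\tau\downarrow0$, they converge to $c$ almost everywhere, and also in $H^1$ if $I(C)<\infty$. For $\varepsilon\in(0,1)$, the preceding bound applies to $g_\tau=(1-\varepsilon)c_\tau+\varepsilon$. By Fatou's lemma and convexity,
$$\limsup_{\tau\downarrow0}\Psi_\lambda(g_\tau)\le(1-\varepsilon)\Psi_\lambda(C)+\varepsilon\Psi_\lambda(C_\perp).$$
Letting $\varepsilon\downarrow0$ proves (10).

*Upper bound.* Let $A$ belong to a countable base of open sets, let $f$ belong to a countable dense set of continuous functions, and let $\zeta>0$ be rational. By Fubini's theorem and Markov's inequality,
$$Z(A)\,e^{\sum_if(U_i)}\le e^{\zeta S}\,\gamma(A\cap\mathcal P)\Big(\sup_{C\in A}\int e^fdC\Big)^n \tag{11}$$
except with probability $e^{-\zeta S}$. Sum these probabilities over all multiples $\beta\ge\beta_*$ of $N^{-2}$. The sum is at most $KN^2e^{-\zeta n-\zeta\beta_*m^{d-2}}$, which is eventually below $e^{-\zeta n}$ because $\kappa_m\gg\log m$. So almost surely, for each $(A,f,\zeta)$, inequality (11) holds for all large $n$ and all such $\beta$.

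To bound $\gamma(A\cap\mathcal P)$, let $\hat c_k$ be the average of $(c-c_0^m)e_k$ over the cell midpoints. For fixed $k$, it differs from $\int e_k\,d(C-C_0)$ by $O(1/m)$, uniformly on $\mathcal P$. Also, $N\mu_k\sim\pi^2|k|^2m^{d-2}$. For fixed $k_0$, the sum $\beta N\sum_{|k|\le k_0}\mu_k\hat c_k^2$ is chi-squared under $\gamma$, with a bounded number of degrees of freedom. Hence, by (9), for every copula $C$ and every $I'<I(C)$, all sufficiently small neighborhoods $A$ of $C$ eventually satisfy
$$\gamma(A\cap\mathcal P)\le\exp(-\beta m^{d-2}I').$$
Combine this with (11), choosing $f$ by (9) and $\zeta$ small. For every $C$ and every $t<\Psi_\lambda(C)$, we obtain a neighborhood $A$ of $C$ with
$$\limsup S^{-1}\log Z(A)\le-t.$$

By (10), each point of the compact set $\mathcal F_\theta\setminus O$ therefore has a neighborhood of vanishing posterior probability. Finitely many of these, together with $O$, form an open neighborhood of $\mathcal F_\theta$. The first paragraph completes the proof. $\square$

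The limit is thus a roughness-penalized estimate in the sense of Good and Gaskins (1971), with one change. The constraint is $c\ge\theta$, although the prior imposes only $c\ge0$.

### 3.3 On the choice of the precision

**Theorem 3.**

*(i) If $\beta_n$ is deterministic, $\theta_n\to0$ and $\lambda_n\to0$, then the posterior is almost surely consistent at $C^*$ in Hellinger distance.*

*Suppose now that $C^*\ne C_0$, that $c^*>0$ almost everywhere, and that $\operatorname{ess\,inf}c^*=0$.*

*(ii) For every $t>0$ there is a weak neighborhood $O$ of $C^*$ such that, almost surely,*
$$\sup\{\Pi_\beta(O\mid U):\beta\ge0,\ \theta_n+\lambda_n\ge t\}\to0.$$

*(iii) A consistent choice of the precision exists if and only if $n/\kappa_m\to\infty$. Along any subsequence on which $n/\kappa_m$ is bounded, $\sup_{\beta\ge0}\Pi_\beta(O\mid U)\to0$ almost surely for some weak neighborhood $O$ of $C^*$.*

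**Proof:** (i) By (10), $Z(\mathcal P)\ge e^{-o(n)}$ almost surely. We bound the numerator with the Gaussian sieve of van der Vaart and van Zanten (2008). Distances below are in $L^1([0,1]^d)$.

Fix $\varepsilon>0$, and let $\mathcal H=\{c_0^m+u:u\in V,\ \beta\mathcal E(u)\le2\varepsilon^2n\}$. By Lemma 1(a), eventually $\mathbb P(\|h\|_1\le\varepsilon\sqrt\beta)\ge1/2$. The Gaussian isoperimetric inequality (Borell, 1975) then shows that the $\varepsilon$-neighborhood of $\mathcal H$ has $\gamma$-probability at least $1-e^{-\varepsilon^2n}$. By the Cameron–Martin formula, each $\varepsilon$-ball centered in $\mathcal H$ has probability at least $e^{-\varepsilon^2n}/2$. A maximal packing therefore covers that neighborhood by at most $2e^{\varepsilon^2n}$ balls of radius $3\varepsilon$.

Suppose one of these balls contains $c'\in\mathcal P$ with $\|c'-c^*\|_1>10\varepsilon$, and let $R=\{c'>c^*\}$. Every copula in the ball has $C(R)>C^*(R)+2\varepsilon$. Consider the test that rejects when the empirical frequency of $R$ exceeds $C^*(R)+\varepsilon$. By Hoeffding's inequality, both of its error probabilities are at most $e^{-2\varepsilon^2n}$. So almost surely no test rejects for large $n$, and
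$$\mathbb E\big[Z(\|c-c^*\|_1>10\varepsilon);\ \text{no test rejects}\big]\le3e^{-\varepsilon^2n}.$$
Markov's inequality and the Borel–Cantelli lemma give $L^1$ consistency, which is equivalent to Hellinger consistency.

(ii) We claim that if $C_j\in\mathcal M(\theta^{(j)},\lambda^{(j)})$ converge to $C^*$, then $(\theta^{(j)},\lambda^{(j)})\to(0,0)$. Pass to a subsequence on which the parameters converge to $(\theta,\lambda)$. Then $C^*\in\mathcal F_\theta$, so $\theta=0$.

Suppose that $\lambda>0$, that is, $p<1$. Let $C$ be any copula with $\mathrm{KL}(C)$ and $I(C)$ finite. Comparing $C_j$ with $(1-\theta^{(j)})C+\theta^{(j)}C_\perp$, and using convexity and lower semicontinuity, we get
$$(1-p)I(C^*)\le p\,\mathrm{KL}(C)+(1-p)I(C). \tag{12}$$
Taking $C=C_\perp$ shows that $I(C^*)$ is finite. It is positive because $C^*\ne C_0$.

Now take $C=(1-\tau)C^*+\tau C_0$. Then $I(C)=(1-\tau)^2I(C^*)$. As $\tau\downarrow0$, monotone convergence gives
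$$\frac{\mathrm{KL}(C)}\tau=-\int\frac{c^*}\tau\log\Big(1+\tau\Big(\frac{c_0}{c^*}-1\Big)\Big)\longrightarrow\int(c^*-c_0)=0.$$
This contradicts (12) and proves the claim.

Consequently, $C^*$ has a neighborhood $O$ whose closure misses every $\mathcal M(\theta,\lambda)$ with $\theta+\lambda\ge t$. If (ii) failed, we could choose offending values $\beta_n$ and a subsequence on which $(\theta_n,\lambda_n)$ converges. This would contradict Theorem 2.

(iii) If $n/\kappa_m\to\infty$, then $\beta=(\beta_*nm^{2-d})^{1/2}$ satisfies the hypotheses of (i). If $n/\kappa_m$ is bounded, then (2) gives $t>0$ such that $\theta_n+\lambda_n\ge t$ for every $\beta$, and (ii) applies. $\square$

The supremum in (iii) covers every data-driven choice of the precision. It also covers every hyperprior, since the resulting posterior is a mixture of the measures $\Pi_\beta(\cdot\mid U)$.

## 4 Illustrations

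### 4.1 Standard copulas and choices of the precision

The hypotheses of Theorem 3 hold for every nonsingular Gaussian copula other than $C_\perp$, provided it differs from $C_0$. The same is true of the bivariate Clayton and Gumbel copulas with positive dependence. For these families, consistency requires $m=\exp(o(\sqrt n))$ when $d=2$. When $d\ge3$, it requires the much stronger restriction $m=o((n/\log n)^{1/(d-2)})$.

*Fixed $\alpha^\star$.* Kuschinski and Jara elicit the precision through $\alpha^\star=\alpha/N$. If $\alpha^\star$ is held fixed in their ICAR formula, then $\beta=\alpha^\star/N$ and eventually $\theta_n=1$. The posterior converges to independence, whatever the data.

This conclusion needs no assumption on the center. Every $c\in\mathcal P$ has $\sum c_x^2\le N^2/m$, so $\beta\mathcal E(c-c_0^m)=O(N/m)$ uniformly over all copulas $C_0$. The prior is thus within a factor $e^{o(N)}$ of the flat prior, and (7) and the first inequality in (8) apply. In particular, hierarchical centering on Gaussian copulas does not prevent the collapse.

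*Logarithmic precision.* Let $d=2$, $n\sim m^a$ with $0<a<2$, and $\beta=b\log^2m$. Then $\lambda=0$ and $\theta=\min\{1,(2-a)/\sqrt{2\pi b}\}$. The smoothing bias disappears. Even so, Spearman's rho is asymptotically confined to $[-(1-\theta),1-\theta]$, because it is affine in the copula and vanishes at $C_\perp$.

*Critical sample size.* Let $n\sim\tau\kappa_m$ and $0<\theta<1$. Then (2) becomes $\lambda\theta^2=2/(\pi\tau)$ for $d=2$, and $\lambda\theta^2=4G/\tau$ for $d\ge3$. Halving the floor quadruples the penalty.

### 4.2 Comparison with existing results

When $n$ is of order $\kappa_m$, the quantity $\sqrt{\beta_*}$ is asymptotically $\sqrt{2/\pi}\log m$ for $d=2$ and $\sqrt{4G\log m}$ for $d\ge3$. These are the repulsion heights of Bolthausen et al. (1995, 2001). Theorems 1 and 2 show that they persist under a free boundary and fixed marginals, and determine how larger samples lower them. The theorems also cover $\beta\le\beta_*$, where the marginal constraints leave the field no room to reach that height.

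The mass-shifting theorem of Zhou et al. (2020) bounds marginal prior probabilities near zero, under nonnegative correlations. It does not apply here, since the rows of the covariance of $h$ sum to zero. For the present prior we obtain the exact size of the shift, the limit of the posterior, and a necessary and sufficient condition for consistency.

## 5 Concluding remarks

An ICAR penalty does not make the choice of grid a purely computational matter. In the range $n\le m^{d-\nu}$, consistency at the standard copula families holds exactly when
$$\kappa_m\ll\beta m^{d-2}\ll n .$$
The right inequality is the usual requirement that the data outweigh the penalty. The left one comes entirely from truncation.

The results are asymptotic. They do not describe grids with about as many cells as observations, or with fewer. Theorems 2 and 3 assume known marginals and a fixed center with a density in $H^1$. Penalties on differences of order greater than $d/2$ correspond to bounded continuum fields and may avoid the floor, but we have not proved this.
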